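\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Vio}{\mathcal V}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Dynamic Regret and Constraint Violation\\ for Non-stationary Kernel Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies kernel bandits whose reward and constraint functions drift over $T$ rounds, with total variation $P$ in the RKHS norm. For the Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$, we prove that the minimax dynamic regret is
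\[
T^{\frac{\nu+d}{2\nu+d}}+P^{\beta}T^{1-\beta},\qquad \beta=\min\Big\{\frac13,\frac{\nu}{2\nu+d}\Big\},
\]
up to logarithmic factors. This answers an open question of Cai and Scarlett: drift in the RKHS norm is polynomially easier than drift in the supremum norm, for every $\nu$ and $d$. With black-box constraints, we attain the same rate for regret and cumulative violation together, without Slater's condition. We show that $P$ need not be known in the unconstrained problem and must be known in the constrained one. When the drift has bounded speed, we determine the minimax regret, up to logarithmic factors, for every H\"older continuous kernel.
\end{abstract}

\section{Introduction}

Kernel bandits model the sequential optimization of a black-box system, such as a wireless link, a data center or a recommender. The learner maximizes a reward function, often subject to a constraint function, and both lie in a reproducing kernel Hilbert space (RKHS). Such systems change while they are being optimized. The standard model bounds the total change by a budget $P$ and compares the learner with the best feasible decision of each round.

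Earlier work measures the budget in one of two norms. For the supremum norm, the unconstrained problem is understood: with the Mat\'ern kernel and a known $P\ge1$, the optimal regret is $T(P/T)^{\nu/(3\nu+d)}$ up to logarithms \cite{IT,CS}. The RKHS norm is the one used in the first papers on the model \cite{ZS,Deng}. It is also used by Guo, Zhu and Liu \cite{GZL}, who bounded regret and cumulative violation by $O(\gamma_T^{7/8}P^{1/4}T^{3/4})$, where $\gamma_T$ is the maximum information gain. For this norm the optimal rate has been unknown, even without constraints. The best upper bound is inherited from the supremum norm. Cai and Scarlett \cite{CS} proved a polynomially smaller lower bound and asked whether the RKHS norm ever makes the problem easier.

In this paper, we show that their lower bound is the correct rate. A budget in the RKHS norm lets coarse features of a function move quickly but forces fine features to move slowly. Restarts, sliding windows and discounting forget all features at one speed. Our algorithms remember each scale for a different length of time. The difficulty is that a low-regret learner samples mostly from the near-optimal region, which moves at the speed of the fastest scale. Fine features must therefore be assembled from data collected on many different regions.

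\subsection{Main Contribution}

{\bf Algorithm Design}~We propose rectified elimination with memory (REM). It restarts its set of candidate decisions frequently, while its estimators keep their data across restarts. Constraints enter through a rectified penalty, which doubles whenever the estimated violation reaches a threshold.

\medskip\noindent{\bf Theoretical Results}~Theorem \ref{thm:frame} reduces regret and violation to the number of times an estimator fails. We apply it in three settings.
\begin{itemize}
\item For the Mat\'ern kernel under a variation budget, REM attains the minimax regret and violation (Theorem \ref{thm:matern} and Table \ref{tab}). This is our main result. For $\nu=d$ and $P=1$, it improves $T^{3/4}$ to $T^{2/3}$. For all $\nu\le d$, a constant budget leaves the stationary rate unchanged.
\item For general kernels and drift of at most $P/T$ per round, we express the minimax regret through the information gain and attain it in polynomial time (Theorem \ref{thm:general}).
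\item For unknown $P$, the optimal Mat\'ern rate is attainable without constraints (Theorem \ref{thm:adapt}). With constraints, no single algorithm has sublinear regret and violation for all $P=o(T)$ (Theorem \ref{thm:imposs}).
\end{itemize}
The estimator behind Theorems \ref{thm:matern} and \ref{thm:adapt} aggregates exponentially many models, so we claim no computational efficiency for those two results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Reference & Regret & Cumulative violation & Needs $P$\\ \hline
\cite{GZL} & $\gamma_T^{7/8}P^{1/4}T^{3/4}$ & $\gamma_T^{7/8}P^{1/4}T^{3/4}$ & yes\\
\cite{HLT} & $\gamma_T^{1/3}P^{1/3}T^{2/3}$ & N/A & no\\
\cite{IT} & $T(P/T)^{\nu/(3\nu+d)}$ & N/A & yes\\ \hline
Theorem \ref{thm:matern} & $T(P/T)^\beta$ & $T(P/T)^\beta$ & yes\\
Theorem \ref{thm:adapt} & $T(P/T)^\beta$ & N/A & no\\ \hline
Lower bound \cite{CS} & $T(P/T)^\beta$ & N/A & \\ \hline
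\end{tabular}
\caption{Rates for the Mat\'ern kernel with RKHS-norm budget $P\ge1$, omitting logarithms. Here $\beta=\min\{1/3,\nu/(2\nu+d)\}$, and $\gamma_T$ has order $T^{d/(2\nu+d)}$.}
\label{tab}
\end{table}

\subsection{Related Work}

{\bf Non-stationary Kernel Bandits}~Besides the papers in Table \ref{tab}, we build on phased elimination with separate data for each phase, which gives the near-optimal stationary rate \cite{Valko,LS}. Randomizing the queries in a window in order to estimate the window average comes from \cite{HLT,IT}. Our treatment of an unknown budget follows the random replays of \cite{AGO,WL}. Our lower bounds adapt the constructions of \cite{SBC,CS} and of Ma and Scarlett \cite{MS}. The main novelty is in the upper bounds.

\medskip\noindent{\bf Online Learning with Constraints}~We take the rectified penalty from \cite{GZL}. Letting the penalty grow exponentially with the violation is an idea used by Sinha and Vaze \cite{SV} in online convex optimization.

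\medskip\noindent{\bf Selective Prediction and Approximation}~Our main estimator uses weighted majority \cite{LW}, ridge regression that may abstain \cite{CGO}, and the trade-off between mistakes and abstentions introduced in \cite{SZB}. It measures hierarchical interpolation residuals, as in sparse grids \cite{BG}, at nodes that form barycentric spanners \cite{AK}.

\section{Problem Formulation}

Let $\X\subset\mathbb R^d$ be compact, and let $k$ be a non-constant H\"older continuous kernel with $k(x,x)\le1$. Write $\|\cdot\|$ for its RKHS norm and $\phi(x)=k(x,\cdot)$. The sequences $(f_t)$ and $(g_t)$ are fixed in advance, and $T\ge4$ is known. In round $t$ the learner chooses $x_t\in\X$ and observes $f_t(x_t)+\eta_t$ and $g_t(x_t)+\eta'_t$.

\begin{assumption}
For every $t$, we have $\|f_t\|\le1$ and $\|g_t\|\le1$, and some $x$ satisfies $g_t(x)\le0$.
\end{assumption}
\begin{assumption}
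The pairs $(\eta_t,\eta_t')$ are independent of one another and of the learner's coins. Each component is centered and $1$-sub-Gaussian.
\end{assumption}
Both assumptions hold throughout. Other known bounds on the norms and the noise reduce to these by scaling.

\medskip\noindent{\bf Models of drift}~For $0\le P\le T$ and both $h\in\{f,g\}$, we assume either a \emph{variation budget} or the stronger \emph{speed limit}:
\begin{align}
\textstyle\sum_{t<T}\|h_{t+1}-h_t\|&\le P,\label{eq:V}\\
\textstyle\max_{t<T}\|h_{t+1}-h_t\|&\le P/T.\label{eq:S}
\end{align}

\noindent{\bf Regret and cumulative violation}~Let $x_t^*$ maximize $f_t$ subject to $g_t\le0$. As in \cite{GZL}, define
\[
\Reg(T)=\sum_{t=1}^T\big(f_t(x_t^*)-f_t(x_t)\big),\qquad \Vio(T)=\sum_{t=1}^Tg_t^+(x_t).
\]
An infeasible decision can contribute negatively to $\Reg(T)$, whereas violations never cancel. The unconstrained problem is the case $g_t\equiv0$.

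\medskip\noindent{\bf Notation}~Constants $c,C>0$ depend only on $k$ and $\X$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C(\log T)^Cb$. By H\"older continuity, there is a set $\X_0\subset\X$ of size at most $T^C$ such that every $\phi(x)$ is within $1/T$ of some $\phi(x')$ with $x'\in\X_0$. If a schedule extends past its horizon, we analyze it with the functions frozen at their last values. This can only increase a nonnegative cumulative loss.

\section{Rectified Elimination with Memory}

REM has an accuracy $\eps=2^{-L}\in[1/T,1/2]$, a penalty $Q\ge1$ and a horizon $n\le T$. Time is divided into epochs of $L$ phases. Phase $\ell$ works at accuracy $\Delta_\ell=2^{-\ell}$.

\bigskip\hrule\smallskip
\noindent{\bf REM$(\eps,Q,n)$}
\smallskip\hrule\smallskip
\noindent{\bf Initialization:} create estimators $\mathcal M^f_\ell$ and $\mathcal M^g_\ell$ for $\ell=1,\dots,L$. They persist across epochs.

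\noindent In each epoch, set $A_1=\X_0$ and $\hat f_0=\hat g_0=0$. For $\ell=1,\dots,L$:
\begin{itemize}
\item {\bf Estimation:} for $h\in\{f,g\}$, the estimator $\mathcal M_\ell^h$ receives $A_\ell$, plays points of $A_\ell$, and returns $\tilde h:A_\ell\to\mathbb R$. In each of these rounds, record $\hat c_t=\hat g_{\ell-1}^+(x_t)$.
\item {\bf Clipping:} let $\hat h_\ell(x)$ be the point of $[\hat h_{\ell-1}(x)-\Delta_\ell,\hat h_{\ell-1}(x)+\Delta_\ell]$ nearest to $\tilde h(x)$.
\item {\bf Rectified elimination:} with $\hat F_\ell=\hat f_\ell/Q-\hat g_\ell^+$, set
\[
A_{\ell+1}=\{x\in A_\ell:\hat F_\ell(x)\ge\max\nolimits_{A_\ell}\hat F_\ell-4\Delta_\ell\}.
\]
\end{itemize}
\hrule\bigskip

With $F_t=f_t/Q-g_t^+$, we measure a run by the nonnegative loss
\[
Z=\sum_{t=1}^n\Big(\max_\X F_t-F_t(x_t)+|\hat c_t-g_t^+(x_t)|\Big).
\]
The penalty is chosen by \emph{doubling with threshold $\mathcal B$}. Stage $i=0,1,\dots,\lceil\log_2T\rceil$ runs a fresh REM$(\eps,2^i,T)$. Every stage except the last ends as soon as its values $\hat c_t$ sum to at least $2\mathcal B$.

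We do not require confidence bounds that are valid at all times. Clipping limits the damage of a failure in phase $\ell$ to $\tilde O(\Delta_\ell)$ per round, and the next epoch restores all candidates. It is therefore enough to count failures. Let $v_\tau$ be the sum of the variations of $f$ and $g$ within epoch $\tau$, and let $h_{(\tau)}$ be the function $h_t$ in the first round of that epoch.

\begin{condition}[complexity $D\ge1$]\label{cond}
Each $\mathcal M_\ell^h$ depends only on its own inputs, coins and observations. It uses a fixed number of rounds per epoch, between $1/(\eps\Delta_\ell)$ and $\tilde O(1/(\eps\Delta_\ell))$. For a fixed $1\le\omega\lesssim1$, say that it \emph{fails} in epoch $\tau$ if
\[
\max\nolimits_{A_\ell}|\tilde h-h_{(\tau)}|>\Delta_\ell+\omega(\eps+v_\tau).
\]
For every deterministic sequence of input sets, its expected number of failures is $\lesssim(\eps/\Delta_\ell)(D+n\eps^2)$.
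\end{condition}

\begin{theorem}\label{thm:frame}
(a) Under Condition \ref{cond} and \eqref{eq:V}, uniformly in $Q\ge1$,
\[
\E Z\lesssim n\eps+D/\eps+P/\eps^2.
\]
(b) Suppose $\mathcal B\ge1$ bounds $\E Z$ for $n=T$, all $Q\ge1$, and all instances of one of the two drift models. In that model, doubling with threshold $\mathcal B$ gives
\[
\E\Reg(T)\le\mathcal B,\qquad \E\Vio(T)\le4\mathcal B(1+\lceil\log_2T\rceil).
\]
\end{theorem}
The proof is in Appendix \ref{app:frame}. The next two sections construct estimators that satisfy Condition \ref{cond}.

\section{REM for Mat\'ern Kernels under a Variation Budget}\label{sec:matern}

Let $\X=[0,1]^d$, and let $k$ be the Mat\'ern kernel of smoothness $\nu>0$. Its RKHS is the Sobolev space $H^{\nu+d/2}(\X)$, with an equivalent norm \cite{Wend}. Put
\[
\alpha=d/\nu,\qquad\kappa=\max\{1,\alpha\},\qquad\beta=1/(2+\kappa),\qquad J=\lceil\nu^{-1}\log_2(1/\eps)\rceil.
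\]
Let $\mathcal D_j$ be the partition of $\X$ into $2^{jd}$ dyadic cubes. Let $\mathcal P$ be the space of polynomials of degree less than $\nu+d/2$, and $m=\dim\mathcal P$. Let $\mathcal P_j$ consist of the functions that agree with a member of $\mathcal P$ on each cube of $\mathcal D_j$.

\medskip\noindent{\bf Multiscale measurements}~The first lemma separates the scales of a function using only points of the candidate set, however irregular that set is.

\begin{lemma}\label{lem:scales}
For every finite nonempty $A\subset\X$, one can construct lists $\Xi_0(A),\dots,\Xi_J(A)$ of linear functionals with the following properties.
\begin{enumerate}
\item[(i)] $\Xi_j(A)$ has at most $m2^{jd}$ members. Each combines at most $m+1$ evaluations at points of $A$, with coefficients in $[-1,1]$.
\item[(ii)] For each $x\in A$, a known combination of at most $m(J+1)$ of the functionals, with coefficients in $[-1,1]$, recovers $h(x)$ within $C\eps\|h\|$ for every $h$.
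\item[(iii)] Let $h_1,\dots,h_S$ have norms at most $1$ and variation at most $P$. There are $p_{i,s}\in\mathcal P_i$, bounded by $C$, such that $s\mapsto p_{i,s}$ changes at most $P2^{-i\nu}/\eps$ times and, for all $j$, $s$ and $A$,
\[
\sum_{\xi\in\Xi_j(A)}\xi\Big(h_s-\sum_{i=j}^Jp_{i,s}\Big)^2\lesssim\eps^2.
\]
\end{enumerate}
\end{lemma}
Thus the measurements of level $j$ do not see the faster levels $i<j$. Moreover, the error in (iii) is small even after summing over all cubes. This is where we use that the RKHS norm is a Hilbert norm.

\medskip\noindent{\bf Selective prediction}~Given the change times in (iii), the measurements follow a linear model. The second lemma handles unknown change times.

Consider steps $s=1,\dots,S$, each with $N$ items of unknown values $\mu_s(a)$, $a\in[N]$. There is a finite family of models with a positive prior $\pi$. At step $s$, model $e$ reveals features $\varphi_s^e(a)\in\mathbb R^{D_e}$, where $D_e\ge1$. Values and features are deterministic. A predictor either predicts or abstains on each item. It then observes a uniformly random item $a_s$ and $y_s=\mu_s(a_s)+\zeta_s$. The pairs $(a_s,\zeta_s)$ are independent, and $\zeta_s$ is centered and $\sigma$-sub-Gaussian given $a_s$. A step is \emph{bad} if the predictor abstains on more than $N/2$ items, or if any prediction errs by more than $\delta$.

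\begin{lemma}\label{lem:predict}
Let $\Gamma\ge2$ bound $S$, $N$, $1/\delta$ and all feature norms, and let $\sigma^2\le\delta^2/(384\log\Gamma)$. There is a predictor such that, for every model $e$ and every $\theta\in\mathbb R^{D_e}$ with $\|\theta\|\le\Gamma$,
\[
\E\,\#\{\text{bad steps}\}\le C\Big(D_e\log\Gamma+N\log\frac1{\pi(e)}+\frac1{\delta^2}\sum_{s,a}\big(\mu_s(a)-\langle\varphi_s^e(a),\theta\rangle\big)^2\Big).
\]
\end{lemma}
The point is that $N$ multiplies the cost of finding the change times, but not the dimension $D_e$. We chain $O(\log N)$ predictors, each receiving the items on which the previous one abstained. This gives the following estimator.

\begin{lemma}\label{lem:matern}
There are estimators, not depending on $P$, that satisfy Condition \ref{cond} under \eqref{eq:V} with $D=\eps^{-\alpha}+P\eps^{-\kappa}$.
\end{lemma}

Combining Lemma \ref{lem:matern} with Theorem \ref{thm:frame} yields our main result. The upper bounds are proved in Appendix \ref{app:matern} and the lower bounds in Appendix \ref{app:lower}.

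\begin{theorem}\label{thm:matern}
Let $R_\nu(T,P)=T^{\frac{\nu+d}{2\nu+d}}+P^\beta T^{1-\beta}$. Under the budget \eqref{eq:V}, REM with penalty doubling achieves
\[
\E\Reg(T)\lesssim R_\nu(T,P),\qquad\E\Vio(T)\lesssim R_\nu(T,P).
\]
Conversely, with standard Gaussian noise, every algorithm has $\E\Reg(T)\ge cR_\nu(T,P)$ on some unconstrained instance, and $\E\Vio(T)\ge cR_\nu(T,P)$ on some constrained instance. Both instances satisfy \eqref{eq:S}.
\end{theorem}

\begin{remark}
The upper bounds apply to every kernel whose RKHS embeds continuously in $H^{\nu+d/2}(\X)$. For the squared exponential kernel considered in \cite{GZL}, taking $\nu=d$ gives regret and violation $\tilde O(P^{1/3}T^{2/3})$ for $P\ge1$.
\end{remark}

\section{REM for General Kernels under a Speed Limit}

A general kernel has no spatial hierarchy, so we separate scales spectrally. For a probability measure $p$ on $\X$, let $\Sigma_p=\int\phi\otimes\phi\,dp$, and define
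\[
\gamma(u)=1+\max_p\log\det(\Id+u\Sigma_p).
\]
This is the maximum information gain with fractional designs allowed. The maximum exists because $p\mapsto\Sigma_p$ is continuous from the weak topology to the trace norm. With $T_0=T/\max\{1,P\}$, set
\[
R_k(T,P)=\sqrt{T\gamma(T)}+P^{1/3}T^{2/3}\max_{1\le u\le T_0}\frac{\sqrt{\gamma(u)}}{u^{1/6}}.
\]

\noindent{\bf Spectral filters}~The estimator samples its candidate set uniformly and splits the covariance of that distribution into dyadic spectral bands. Each band has its own Kalman filter with its own forgetting speed. At least half of the candidates receive estimates, and the procedure is repeated on the rest.

\begin{lemma}\label{lem:general}
Under \eqref{eq:S}, if $n=T$ and $\eps\ge R_k(T,P)/T$, there are estimators that satisfy Condition \ref{cond} with $D=T\eps^2$. They run in time polynomial in $T$.
\end{lemma}

\begin{theorem}\label{thm:general}
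Under the speed limit \eqref{eq:S}, REM with penalty doubling achieves
\[
\E\Reg(T)\lesssim R_k(T,P),\qquad\E\Vio(T)\lesssim R_k(T,P).
\]
Conversely, with standard Gaussian noise, every algorithm has $\E\Reg(T)\ge cR_k(T,P)/\sqrt{\log T}$ on some unconstrained instance satisfying \eqref{eq:S}.
\end{theorem}
The proofs are in Appendices \ref{app:general} and \ref{app:lower}. If $\gamma(u)=O(u^{1/3})$, the cost of drift is $P^{1/3}T^{2/3}$, as for a two-armed bandit. The factor $\gamma_T^{1/3}$ of \cite{HLT} then disappears.

\section{REM with an Unknown Variation Budget}

We return to the setting of Section \ref{sec:matern}. Only the choices of $\eps$ and $\mathcal B$ use $P$. Without constraints, we can test a choice of $\eps$ against short random runs with larger values.

\begin{theorem}\label{thm:adapt}
In the unconstrained problem, a single algorithm achieves $\E\Reg(T)\lesssim R_\nu(T,P)$ under \eqref{eq:V} for all $P\in[0,T]$.
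\end{theorem}

With constraints, a small oscillation of $g_t$ can open and close a valuable region while looking exactly like noise.

\begin{theorem}\label{thm:imposs}
Suppose an algorithm has $\E\Vio(T)\le V$ on all stationary instances, where $0<V\le cT$. Then it has $\E\Reg(T)\ge cT$ on an instance satisfying \eqref{eq:S} with $P=CV$.
\end{theorem}
Both proofs are in Appendix \ref{app:adapt}. In \cite{GZL} it is suggested that the reduction of \cite{WL} removes the need to know $P$ in the constrained problem. Theorem \ref{thm:imposs} rules this out for Mat\'ern kernels.

\section{Conclusion}

We determined, up to logarithmic factors, the minimax regret and cumulative violation of Mat\'ern kernel bandits under an RKHS-norm variation budget, and the minimax regret of general kernel bandits under a speed limit. Constraints leave the rate unchanged but prevent adaptation to the budget. Two questions remain open: whether Theorem \ref{thm:matern} has a polynomial-time algorithm, and whether the rate of Theorem \ref{thm:general} holds under \eqref{eq:V} for every kernel.

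\appendix

\section{Proof of Theorem \ref{thm:frame}}\label{app:frame}

The epoch length $W$ satisfies $\eps^{-2}\le W\lesssim\eps^{-2}$, so there are at most $n\eps^2+1$ epochs.

\medskip\noindent{\bf One epoch.} Fix epoch $\tau$, and write $f,g,F$ for the functions in its first round. Call a phase failed if either of its estimators fails. Put
\[
\Omega_\ell=\omega(\eps+v_\tau)+2\sum_{i\le\ell:\ i\text{ failed}}\Delta_i,\qquad\Omega=\Omega_L.
\]
We claim that $|\hat h_\ell-h|\le\Delta_\ell+\Omega_\ell$ on $A_\ell$. For $\ell=0$ this holds everywhere. By induction, $|\hat h_{\ell-1}-h|\le2\Delta_\ell+\Omega_{\ell-1}$. If phase $\ell$ fails, the estimate moves by at most $\Delta_\ell$, and the claim follows. Otherwise, the interval of radius $\Delta_\ell+\Omega_{\ell-1}$ around $h(x)$ contains $\tilde h(x)$ and meets the clipping interval. It therefore contains $\hat h_\ell(x)$.

Hence $|\hat F_\ell-F|\le2\Delta_\ell+2\Omega$ on $A_\ell$. If a maximizer $x$ of $F$ on $A_\ell$ is eliminated, a maximizer $y$ of $\hat F_\ell$ has $F(y)\ge F(x)-4\Omega$. So the maximum of $F$ over the candidates drops by at most $4\Omega$ per phase. Also, every point of $A_{\ell+1}$ has value at least $\max_{A_\ell}F-8\Delta_\ell-4\Omega$.

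Discretization costs at most $2/T\le2\Omega$, and drift within the epoch costs $O(v_\tau)$. The claim also gives $|\hat c_t-g_t^+(x_t)|\le2\Delta_\ell+\Omega+v_\tau$ in phase $\ell$. Thus a round of phase $\ell$ adds at most $C(\Delta_\ell+L\Omega)$ to $Z$, and the epoch adds
\[
\lesssim\eps^{-1}+\eps^{-2}\Big(v_\tau+\sum_{\ell\text{ failed}}\Delta_\ell\Big).
\]

\noindent{\bf Summing over epochs.} The schedule is deterministic. The inputs of phase $\ell$, over all epochs, are functions of the coins and noise of phases $1,\dots,\ell-1$. Conditioning on these makes the inputs deterministic and does not affect the coins and noise of phase $\ell$. Condition \ref{cond} therefore gives
\[
\E\sum_\tau\sum_{\ell\text{ failed}}\Delta_\ell\lesssim\eps(D+n\eps^2).
\]
Since $\sum_\tau v_\tau\le2P$, part (a) follows.

\medskip\noindent{\bf Regret bound.} Let $\pi_i$ be the probability that stage $i$ starts, with $\pi_i=0$ beyond the last stage. Let $Z_i$ and $\hat V_i$ be its loss and its sum of $\hat c_t$. Both drift models are preserved by deleting initial rounds and freezing at the end. Stopping early only decreases the loss, so $\E Z_i\le\pi_i\mathcal B$. Also $\E\hat V_i\ge2\pi_{i+1}\mathcal B$. Since $x_t^*$ is feasible,
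\begin{equation}\label{eq:pen}
f_t(x_t^*)-f_t(x_t)+Qg_t^+(x_t)\le Q\big(\max F_t-F_t(x_t)\big).
\end{equation}
The regret of stage $i$ is thus at most $2^i(Z_i-\hat V_i)$. Consequently,
\[
\E\Reg(T)\le\mathcal B\sum_i(2^i\pi_i-2^{i+1}\pi_{i+1})=\mathcal B.
\]

\noindent{\bf Violation bound.} Clipping ensures $\hat c_t\le1$. A stage other than the last therefore has violation at most $2\mathcal B+1+Z_i$. In the last stage $Q\ge T$, and \eqref{eq:pen} bounds the violation by $Z_i+2$. Summing proves (b). \hfill$\square$

\section{Proof of the Upper Bounds in Theorem \ref{thm:matern}}\label{app:matern}

\subsection{Proof of Lemma \ref{lem:scales}}

Let $|h|_K$ be the Sobolev seminorm of order $\nu+d/2$ on a cube $K$, in Slobodeckij form if the order is fractional. The Bramble--Hilbert lemma \cite{DS} states that
$\inf_{p\in\mathcal P}\|h-p\|_{H^{\nu+d/2}(\X)}\le C|h|_\X$.
Let $\Pi_j$ be the $L^2$ projection onto $\mathcal P_j$. By Sobolev embedding and scaling, $\sup_K|h-\Pi_jh|\le C2^{-j\nu}|h|_K$ for $K\in\mathcal D_j$. Moreover, $\sum_{K\in\mathcal D_j}|h|_K^2\le|h|_\X^2\le C\|h\|^2$. With $\Pi_{-1}=0$ and $E_j=\Pi_j-\Pi_{j-1}$, we obtain
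\begin{equation}\label{eq:BH}
\sum_{K\in\mathcal D_j}\Big(\sup_K|h-\Pi_jh|^2+\sup_K|E_jh|^2\Big)\le C4^{-j\nu}\|h\|^2.
\end{equation}

For each dyadic cube $K$ meeting $A$, fix a basis of the restriction of $\mathcal P$ to $A\cap K$. Choose a set $\mathcal Z_K\subset A\cap K$ with as many nodes as basis elements, maximizing the absolute determinant of the evaluation matrix. By Cramer's rule, the Lagrange functions $l_z$ satisfy $|l_z|\le1$ on $A\cap K$. The interpolant $I_Kh=\sum_{z\in\mathcal Z_K}h(z)l_z$ reproduces $\mathcal P$ on $A\cap K$.

Let $\Xi_0(A)$ list the evaluations at $\mathcal Z_\X$. For $j\ge1$, let $\Xi_j(A)$ list the functionals
\[
h\mapsto h(z)-I_Kh(z),\qquad z\in\mathcal Z_{K'},
\]
where $K'\in\mathcal D_j$ meets $A$ and $K$ is its parent. Property (i) is immediate.

On $A\cap K'$ we have $I_{K'}h-I_Kh=I_{K'}(h-I_Kh)$. At each point, this combines at most $m$ members of $\Xi_j(A)$ with coefficients in $[-1,1]$. Telescoping along the cubes containing $x$ recovers $I_Kh(x)$, where $x\in K\in\mathcal D_J$. Its error is at most $(1+m)\sup_K|h-\Pi_Jh|\le C\eps\|h\|$. This proves (ii).

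For (iii), fix $i$ and cut $1,\dots,S$ into segments. Start a new segment whenever $h_s$ is more than $\eps2^{i\nu}$ away from the first function of the current segment. There are at most $P2^{-i\nu}/\eps$ cuts. Let $s(i)$ be the start of the segment containing $s$, and put $p_{i,s}=E_ih_{s(i)}$. It is bounded by \eqref{eq:BH}. Each $\xi\in\Xi_j(A)$ annihilates $\Pi_{j-1}h_s$, so
\begin{equation}\label{eq:resid}
\xi\Big(h_s-\sum_{i=j}^Jp_{i,s}\Big)=\xi(h_s-\Pi_Jh_s)+\sum_{i=j}^J\xi\big(E_i(h_s-h_{s(i)})\big).
\end{equation}
Each $\xi$ is supported in one cube of level $\max\{j-1,0\}$, and each such cube supports at most $2^dm$ of them. Hence, for every bounded function $u$ and every $i\ge j$,
\[
\sum_{\xi\in\Xi_j(A)}\xi(u)^2\le C\sum_{K\in\mathcal D_i}\sup_K|u|^2.
\]
By \eqref{eq:BH}, each of the at most $J+2$ terms on the right of \eqref{eq:resid} has Euclidean norm at most $C\eps$ as a vector indexed by $\xi$. This proves (iii). \hfill$\square$

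\subsection{Proof of Lemma \ref{lem:predict}}

{\bf The predictor.} Let $\lambda=\Gamma^{-5}$. For a model $e$, write $\varphi_s=\varphi_s^e(a_s)$ and $V_s=\lambda\,\Id+\sum_{q<s}\varphi_q\varphi_q^\top$. The model abstains on an item with feature $\varphi$ if $\varphi^\top V_s^{-1}\varphi>1$. Otherwise it predicts $\varphi^\top V_s^{-1}\sum_{q<s}\varphi_qy_q$.

The models start with weights $\pi(e)$. The predictor abstains on an item if the abstaining models hold at least half of the weight. Otherwise it outputs a weighted median of the other models' predictions. After observing $y_s$, it multiplies a model's weight by $\exp(-1/N)$ if that model abstained on $a_s$. It multiplies the weight by $\exp(-1)$ if the model's prediction for $a_s$ differed from $y_s$ by more than $\delta/2$.

\medskip\noindent{\bf Noise.} Fix the comparison pair $(e,\theta)$. Put $u_s(a)=\mu_s(a)-\langle\varphi_s^e(a),\theta\rangle$ and $U=\sum_{s,a}u_s(a)^2$. Let $\mathcal G$ be the event that $|\zeta_s|\le\delta/8$ for all $s$, and that
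\[
\Big|\varphi_s^\top V_s^{-1}\sum_{q<s}\varphi_q\zeta_q\Big|\le\delta/8
\]
whenever $e$ does not abstain on $a_s$. Given all sampled items, the coefficients of the $\zeta_q$ are deterministic. Their squares sum to at most $\varphi_s^\top V_s^{-1}\varphi_s\le1$. Therefore
\[
\Pr(\mathcal G^c)\le4S\exp\big(-\delta^2/(128\sigma^2)\big)\le4\Gamma^{-2}.
\]

\noindent{\bf Weights.} Let $X$ count the steps in which the predictor abstains on $a_s$. Let $Y$ count those in which it errs on $a_s$ by more than $\delta$. Since $a_s$ is uniform and independent of the past,
\begin{equation}\label{eq:bad}
\E\,\#\{\text{bad steps}\}\le\E[2X+NY].
\end{equation}
A step counted by $X$ multiplies the total weight by at most $(1+\exp(-1/N))/2\le\exp(-1/(4N))$. On $\mathcal G$, a step counted by $Y$ applies the factor $\exp(-1)$ to at least a quarter of the weight, so it multiplies the total by at most $\exp(-1/8)$. Let $X_e$ and $Y_e$ count the two kinds of penalty received by $e$. The total weight is at least the weight of $e$, so on $\mathcal G$,
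\begin{equation}\label{eq:wm}
2X+NY\le8\big(N\log(1/\pi(e))+X_e+NY_e\big).
\end{equation}

\noindent{\bf The comparison model.} Each step counted by $X_e$ at least doubles $\det V_s$. Thus $X_e\le D_e\log_2(1+\Gamma^8)$.

Let $b_s=\mu_s(a_s)-\varphi_s^\top V_s^{-1}\sum_{q<s}\varphi_q\mu_q(a_q)$ be the noiseless prediction error. Adding the $s$th sample increases the minimum of the noiseless ridge objective by
\[
\min_z\big\{z^\top V_sz+(b_s-\varphi_s^\top z)^2\big\}=\frac{b_s^2}{1+\varphi_s^\top V_s^{-1}\varphi_s}.
\]
These increments sum to at most $\lambda\|\theta\|^2+\sum_su_s(a_s)^2$. On $\mathcal G$, a step counted by $Y_e$ has $|b_s|>\delta/4$, so its increment exceeds $\delta^2/32$. Since $\E\sum_su_s(a_s)^2=U/N$ and $N\lambda\|\theta\|^2\le\delta^2$,
\[
\E[NY_e\mathbf 1_{\mathcal G}]\le32(1+U/\delta^2).
\]
Finally, $2X+NY\le2\Gamma^2$, so $\mathcal G^c$ contributes at most $8$ to the right side of \eqref{eq:bad}. Substitution in \eqref{eq:wm} completes the proof. \hfill$\square$

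\subsection{Proof of Lemma \ref{lem:matern}}

{\bf The estimator.} Fix $h\in\{f,g\}$ and $\Delta=\Delta_\ell$. Put $\delta=\Delta/(m(J+1))$ and $\Gamma=T^C$ for a sufficiently large $C$. In each epoch the estimator performs $\Delta/\eps$ steps with its input set $A$. In total there are $S\le(n\eps^2+1)\Delta/\eps$ steps.

For each $0\le j\le J$, let $N_j$ be the least power of two that is at least $m2^{jd}$. Maintain a chain of predictors from Lemma \ref{lem:predict}, with $N=N_j,N_j/2,\dots,1$ items. In each step, the first receives $\Xi_j(A)$, and each later one receives the functionals on which its predecessor abstained. Lists are padded with zero functionals. If a predictor abstains on more than half of its list, those functionals are estimated by $0$ and are not passed on.

In every step, each predictor has its own window of $w=\lceil768(m+1)^2\delta^{-2}\log\Gamma\rceil$ consecutive rounds. Let $\bar h_s$ be the average of $h_t$ over its $s$th window. The value of an item $\xi$ is $\xi(\bar h_s)$. To observe the sampled item, write it as $\xi(h)=\sum_{b=0}^mc_bh(z_b)$ with $z_b\in A$ and $|c_b|\le1$. In each round, draw $b$ uniformly, play $z_b$, and multiply the observation by $(m+1)c_b$. The average over the window has mean $\xi(\bar h_s)$. Its error is $\sigma$-sub-Gaussian with $\sigma^2=2(m+1)^2/w$, as Lemma \ref{lem:predict} requires.

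Lemma \ref{lem:scales}(ii) turns the predictions of a step into a function on $A$. The output $\tilde h$ is the pointwise median of these functions over the steps of the epoch. There are $O((J+1)^2)$ predictors, so the number of rounds meets Condition \ref{cond}.

\medskip\noindent{\bf The models.} At level $j$, a model is a tuple $e=(B_j,\dots,B_J)$ of subsets of $\{2,\dots,S\}$. The prior includes each possible element independently with probability $1/(S+1)$. The model represents sequences $p_{i,s}\in\mathcal P_i$ that change only at steps in $B_i$. Its parameter $\theta$ lists their coefficients, for each time segment and cube, in the monomial basis rescaled to that cube. The feature of $\xi$ at step $s$ is defined by $\langle\varphi,\theta\rangle=\xi(\sum_{i=j}^Jp_{i,s})$ and has norm at most $C(J+1)$. We have
\[
D_e=m\sum_{i=j}^J2^{id}(1+|B_i|),\qquad\log\frac1{\pi(e)}\le\sum_{i=j}^J\big(1+|B_i|\log(S+1)\big).
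\]
Only levels $i\ge j$ occur, and $N\le2m2^{jd}$. Hence $N\log(1/\pi(e))\lesssim D_e$.

\medskip\noindent{\bf Counting failures.} Fix a predictor, and condition on the coins and noise of its predecessors in the chain. Its lists are then deterministic, so Lemma \ref{lem:predict} applies. The sequence $(\bar h_s)$ is an average of $w$ subsequences of $(h_t)$, so its variation is at most $P$. Take the model and parameter supplied by Lemma \ref{lem:scales}(iii). Then $\|\theta\|\le C\sqrt{D_e}\le\Gamma$. Since $2^J\le2\eps^{-1/\nu}$,
\[
D_e\le m\sum_{i=0}^J\Big(2^{id}+\frac P\eps2^{i(d-\nu)}\Big)\lesssim\eps^{-\alpha}+P\eps^{-\kappa}=D.
\]
The expected number of bad steps of this predictor is therefore
\[
\lesssim D+S\eps^2/\Delta^2\lesssim D+n\eps^2.
\]

In a step that is bad for no predictor, every $\xi(h_{(\tau)})$ is estimated within $\delta+(m+1)v_\tau$. The resulting function is within $\Delta+C(J+1)(\eps+v_\tau)$ of $h_{(\tau)}$ on $A$. With $\omega=C(J+1)$, a failure thus requires at least $\Delta/(2\eps)$ steps of the epoch to be bad for some predictor. Summing over predictors and dividing by $\Delta/(2\eps)$ proves the lemma. \hfill$\square$

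\subsection{Proving the Upper Bounds}

Lemma \ref{lem:matern} and Theorem \ref{thm:frame}(a) give a known $1\le\Lambda\lesssim1$ such that
\begin{equation}\label{eq:base}
\E Z\le\Lambda\big(n\eps+\eps^{-1-\alpha}+P\eps^{-1-\kappa}\big).
\end{equation}
We have $R_\nu(T,P)/T=T^{-1/(2+\alpha)}+(P/T)^{1/(2+\kappa)}$. If this exceeds $1/2$, the claim is trivial. Otherwise, round it up to a power of two and use that as $\eps$. For $n=T$, each term in the parentheses is at most $T\eps$. Apply Theorem \ref{thm:frame}(b) with $\mathcal B=3\Lambda T\eps$. \hfill$\square$

\section{Proof of the Upper Bounds in Theorem \ref{thm:general}}\label{app:general}

\subsection{Proof of Lemma \ref{lem:general}}

Put $\rho=P/T$. The hypothesis on $\eps$ gives
\begin{equation}\label{eq:gam}
\rho^2\gamma(u)^3\le\eps^6u\quad(1\le u\le T_0),\qquad\gamma(T_0)\le\eps^2T_0.
\end{equation}
For $P\ge1$, the second inequality is the first one at $u=T_0$. For $P<1$, it follows from the term $\sqrt{T\gamma(T)}$ in $R_k$. We also use $\gamma(1)\le2$ and $\gamma(au)\le a\gamma(u)$ for $a\ge1$. By projection, we work in the finite-dimensional span of $\phi(\X_0)$.

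\medskip\noindent{\bf The estimator.} Fix $h$ and $\Delta=\Delta_\ell$. Let $w=1/(\eps\Delta)\le\eps^{-2}$, and let $S$ be the power of two in $[\eps^2T_0,2\eps^2T_0)$. The estimator resets every $S$ epochs. We describe one run, with epochs $\tau=0,\dots,S-1$.

There are $1+\lceil\log_2|\X_0|\rceil$ layers. In each epoch, the first layer receives the input set. Each layer \emph{retains} at least half of its set and passes on the rest, so every point is retained by some layer. A layer plays $w$ independent uniform points of its set and obtains observations $y_t$. Let $\Sigma_\tau$ be $\Sigma_p$ for this uniform distribution, and let $\bar h_\tau$ be the window average of $h_t$. A layer with an empty set plays any input point and sets $\Sigma_\tau=0$.

For $0\le j\le\lfloor\log_2T_0\rfloor$, let $\Pi_{\tau,j}$ be the spectral projection of $\Sigma_\tau$ onto the eigenvalues in $(2^{-j-1},2^{-j}]$. Its rank is at most $3G_j$, where $G_j=\gamma(2^j)\le S$. Let $\Pi_{\tau,\infty}$ project onto the remaining eigenvalues. Each of these is at most $1/T_0$, so their sum is at most $2\gamma(T_0)/T_0\le2\eps^2$.

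Fix a band $j$ and suppress its index where possible. With $\dagger$ denoting the pseudoinverse, set
\[
M_\tau=(w\Sigma_\tau)^{1/2}\Pi_{\tau,j},\qquad Y_\tau=M_\tau^\dagger\sum_ty_t\phi(x_t).
\]
Let $q=G_j\rho^2\eps^{-4}$. For $\theta=(\theta_0,\dots,\theta_{S-1})$, define $B_\tau\theta=\theta_0+\sqrt q\sum_{i=1}^\tau\theta_i$. The filter is the ridge regression
\[
V_\tau=\Id+\sum_{i\le\tau}B_i^*M_i^2B_i,\qquad\hat\theta_\tau=V_\tau^{-1}\sum_{i\le\tau}B_i^*M_iY_i.
\]
The layer estimates $\bar h_\tau(x)$ by summing $\langle\Pi_{\tau,j}\phi(x),B_\tau\hat\theta_\tau\rangle$ over the bands.

Give each point the score $\|\Pi_{\tau,\infty}\phi(x)\|^2$ and, for each band, the two scores
\[
a_j(x)=\|M_\tau^\dagger\phi(x)\|^2,\qquad b_j(x)=\|V_\tau^{-1/2}B_\tau^*\Pi_{\tau,j}\phi(x)\|^2.
\]
Let $H=O(\log T)$ be the number of scores. Retain $x$ if each score is at most $2H$ times its mean over the layer's set. Markov's inequality shows that at least half of the points are retained. The scores do not depend on the sampled points or the observations, so all layers have deterministic sets. Finally, run $C\log T$ independent copies of each layer in separate windows, and output the pointwise median. All computations are linear algebra in dimension polynomial in $T$.

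\medskip\noindent{\bf Bias and variance.} The $Y_\tau$ are independent, with mean $M_\tau\bar h_\tau$ and covariance at most $2\,\Id$. Consecutive window averages differ by at most $\rho W\lesssim\rho\eps^{-2}$. Hence $\bar h_\tau=B_\tau\theta$ for some $\theta$ with $\|\theta\|^2\lesssim1+S/G_j$.

Put $z_{\tau,j}=\|M_\tau B_\tau(\E\hat\theta_\tau-\theta)\|$. The vector $\E\hat\theta_\tau$ minimizes the noiseless ridge objective, so its minimum increases by at least $z_{\tau,j}^2$ in epoch $\tau$. Therefore
\begin{equation}\label{eq:bias}
G_j\sum_\tau z_{\tau,j}^2\le G_j\|\theta\|^2\lesssim S.
\end{equation}
At a point $x$, band $j$ has squared bias at most $a_j(x)z_{\tau,j}^2$ and variance at most $2b_j(x)$. The mean of $a_j$ is at most $3G_j/w$. With $V_{-1}=\Id$, the mean of $b_j$ is
\begin{equation}\label{eq:var}
w^{-1}\tr(\Id-V_\tau^{-1}V_{\tau-1})\le w^{-1}(\log\det V_\tau-\log\det V_{\tau-1}).
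\end{equation}

\noindent{\bf The determinant.} We show that $\log\det V_{S-1}\lesssim S$. This quantity equals $\log\det(\Id+\mathbf K)$, where $\mathbf K$ has blocks $(1+q\min\{\tau,\tau'\})M_\tau M_{\tau'}$.

The matrix $[\min\{\tau,\tau'\}]$ is the sum of $\mathbf 1_{[i,S)}\mathbf 1_{[i,S)}^\top$ over $1\le i<S$. Each interval $[i,S)$ splits into at most $\log_2S$ maximal dyadic intervals. A dyadic interval $I$ occurs for at most $|I|$ values of $i$. By Cauchy--Schwarz,
\[
[\min\{\tau,\tau'\}]\preceq(\log_2S)\sum_{I\subset[0,S)\text{ dyadic}}|I|\,\mathbf 1_I\mathbf 1_I^\top.
\]
Monotonicity and subadditivity of $\log\det(\Id+\cdot)$ give
\[
\log\det V_{S-1}\le\gamma(Sw)+(\log_2S)\sum_I\log\det\Big(\Id+q|I|\sum_{\tau\in I}M_\tau^2\Big).
\]
The first term is at most $2\gamma(T_0)\le2S$. We claim that the summand for $I$ is at most $16|I|$, which suffices.

If $|I|\le G_j$, bound the summand by the trace. By \eqref{eq:gam}, this is at most
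\[
3q|I|^2wG_j2^{-j}\le3|I|\,G_j^3\rho^2\eps^{-6}2^{-j}\le3|I|.
\]
If $|I|>G_j$, the summand is at most $\gamma(u)\le8\gamma(u/8)$, where $u=|I|^3\rho^2\eps^{-6}\le8T_0^3\rho^2\le8T_0$. When $u\ge8$, \eqref{eq:gam} gives $\gamma(u/8)\le|I|/2$. Otherwise $\gamma(u/8)\le2$. The claim follows.

\medskip\noindent{\bf Counting failures.} Combine \eqref{eq:bias}, \eqref{eq:var} and the determinant bound, and apply Minkowski's inequality across the bands. For each layer and copy, the mean squared error at every retained point is at most a deterministic number $\mathsf m_\tau$, where
\[
\sum_{\tau<S}\mathsf m_\tau\lesssim S\eps^2+S/w\le2S\eps\Delta.
\]
Thus only $\tilde O(S\eps/\Delta)$ epochs have $\mathsf m_\tau>\Delta^2/4$ for some layer and copy. In any other epoch, each copy estimates $h_{(\tau)}(x)$ within $\Delta+v_\tau$ with probability at least $3/4$. By Hoeffding's inequality, the medians do so at all input points with probability at least $1-T^{-2}$. There are $O(T\eps^2/S)$ runs, so the expected number of failures is $\lesssim(\eps/\Delta)T\eps^2$. \hfill$\square$

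\subsection{Proving the Upper Bounds}

If $R_k(T,P)>T/2$, the claim is trivial. Otherwise, round $R_k(T,P)/T$ up to a power of two and use that as $\eps$. Taking $u=1$ in \eqref{eq:gam} gives $P\le T\eps^3$. Lemma \ref{lem:general} and Theorem \ref{thm:frame}(a) give $\E Z\lesssim T\eps$. Now apply Theorem \ref{thm:frame}(b). \hfill$\square$

\section{Proof of the Lower Bounds in Theorems \ref{thm:matern} and \ref{thm:general}}\label{app:lower}

The hard functions are those of \cite{SBC,CS,MS}. We give the argument because we need it uniformly in the norm bound and under a speed limit.

\medskip\noindent{\bf One block.} Let $a_1,\dots,a_n\in[0,1]$ sum to at least $n/4$, and let $f_t=a_th$ for a random function $h$. Suppose that, for some $M\ge4$ and $0<\eta\le1/16$,
\begin{equation}\label{eq:hard}
\max h=\max|h|=H:=\eta\sqrt{M/n}\quad\text{a.s.},\qquad\E\,h(x)^2\le\eta^2/n\quad\text{for all }x.
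\end{equation}
Then $\E\,h(x)\le H/2$. If the learner receives pure noise, the quantity $\sum_ta_t(H-h(x_t))\in[0,2nH]$ has mean at least $nH/8$. The Kullback--Leibler divergence from the pure-noise interaction to the true one, averaged over $h$, is at most $\eta^2/2$. By Pinsker's inequality, the expected regret is at least
\[
nH(1/8-\eta)\ge\eta\sqrt{nM}/16.
\]
For $1\le u\le n$, we now construct hard functions with $\|h\|\le\sqrt{u/n}$.

\medskip\noindent{\bf Mat\'ern kernels.} Divide $\X$ into $M=\lceil4u^{1/(2\nu+d)}\rceil^d$ equal cubes. Place a rescaled copy of a fixed smooth nonnegative bump, with height $H$, in a uniformly random cube. Then \eqref{eq:hard} holds. Also $\|h\|\le CHM^{\nu/d}\le\sqrt{u/n}$ if $\eta$ is a small constant. The block regret is at least $c\sqrt{n\Psi(u)}$, where $\Psi(u)=u^{d/(2\nu+d)}$.

\medskip\noindent{\bf General kernels.} For $0<u'\le u$, let $p$ attain $\gamma(u')$. Put $O=(\Id+u'\Sigma_p)^{-1}$ and $M=\tr(u'\Sigma_pO)$. First-order optimality gives $u'\langle\phi(x),O\phi(x)\rangle\le M$ for all $x$, with equality $p$-almost everywhere. Take $\eta=1/16$, draw $z\sim p$, and set
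\[
h=\eta u'(nM)^{-1/2}O\phi(z).
\]
Cauchy--Schwarz and the inequalities $Ou'\Sigma_pO\preceq O$ and $O^2\preceq O$ give \eqref{eq:hard} and $\|h\|^2\le u'/n$.

Using the same $p$ at $u'/2$ shows that $\gamma(u')-\gamma(u'/2)\le M$. Telescope over $u'=u,u/2,\dots$ and use $\gamma(1)\le2$. If $\gamma(u)>6\log_2(2u)$, some $u'$ has $M\ge4$ and $M\ge\gamma(u)/(2\log_2(2u))$.

Otherwise, fix a unit-norm $h_0$ with $o=\max h_0-\min h_0>0$. Take $h=\pm\eta h_0/\sqrt n$ with a random sign and $\eta=o/16$. The same Pinsker argument gives regret at least $\eta\sqrt n(o/8-\eta)=c\sqrt n$. In both cases, the block regret is at least $c\sqrt{n\Psi(u)}$, where now $\Psi(u)=\gamma(u)/\log T$.

\medskip\noindent{\bf Concatenation.} With $n=u=T$ and $a_t\equiv1$, we obtain the stationary bound $c\sqrt{T\Psi(T)}$. Now let $\rho=P/T>0$ and $1\le u\le T_0$. Set
\[
n=\lceil(4u/\rho^2)^{1/3}\rceil\ge u,\qquad a_t=\min\{t,n+1-t\}/n.
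\]
If $n\le T$, concatenate $\lfloor T/n\rfloor$ independent blocks and freeze the function afterwards. Each increment has norm at most $2\sqrt u\,n^{-3/2}\le\rho$. The expected regret is at least a constant times
\[
T\sqrt{\Psi(u)/n}\ge cP^{1/3}T^{2/3}\sqrt{\Psi(u)}\,u^{-1/6}.
\]
If $n>T$, this quantity is dominated by the stationary bound. Maximizing over $u$ proves the lower bound of Theorem \ref{thm:general}. The choices $u=1$ and $u=T_0$, together with the stationary bound, prove the regret lower bound of Theorem \ref{thm:matern}.

For violation, take a hard Mat\'ern sequence $(f_t)$. Use reward $0$ and constraint $g_t=c(\max f_t-f_t)$. Constant functions belong to the RKHS, so this instance is admissible for small $c$. The number $\max f_t$ is deterministic, so observations of $g_t$ can be simulated from observations of $f_t$. The violation equals $c$ times the regret for $(f_t)$. \hfill$\square$

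\section{Proofs of Theorems \ref{thm:adapt} and \ref{thm:imposs}}\label{app:adapt}

\subsection{Proving Theorem \ref{thm:adapt}}

{\bf The algorithm.} We may assume that $T$ is a large power of two. Put
\[
\eps_i=2^{-i},\qquad n_i=2^{\lceil i(2+\alpha)\rceil},\qquad b_i=n_i\eps_i,\qquad K=40\Lambda\log T,
\]
with $\Lambda$ from \eqref{eq:base}. Let $H$ be the largest $i$ with $n_i\le T$.

The algorithm runs stages $s=H,H-1,\dots,1$. Stage $s$ is planned for $T$ frames of $s$ rounds each. The rounds of a frame belong to players $s,s-1,\dots,1$, in this order. An \emph{$i$-block} is a dyadic interval of $n_i$ frames. On each $i$-block, player $i$ is independently \emph{active} with probability $p_i=\eps_s/\eps_i$. If active, it runs a fresh REM$(\eps_i,1,n_i)$ on its own rounds. Otherwise it copies the action of player $s$, who is always active.

At the end of an $i$-block on which players $i$ and $j>i$ are both active, the pair raises an \emph{alarm} if the observed reward of $i$ on that block exceeds that of $j$ by more than $Kb_i/2$. Each alarm adds $b_i/p_i$ to the score of the stage. A stage $s\ge2$ stops when its score exceeds $\Theta_s=8H^2T\eps_s$.

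\medskip\noindent{\bf Preliminaries.} Let $\bar\eps=\max\{\eps_H,(P/T)^{1/(2+\kappa)}\}$, so $T\bar\eps\le CR_\nu(T,P)$. We may assume $\bar\eps\le1/2$. Let $i^*$ be the largest $i$ with $\eps_i\ge\bar\eps$.

Condition on the start of stage $s$, and consider its full planned run. Let $r_j(I)$ be the regret of player $j$ in its active rounds within $I$, and let $r_j$ be its total. Accounting for copied actions, the regret of the stage is at most $H\sum_jr_j+2HP$. This remains true if all sums are truncated at the stopping time.

Let $P_I$ be the variation within an $i$-block $I$. By \eqref{eq:base},
\begin{equation}\label{eq:block}
\E[r_i(I)\mid i\text{ active on }I]\le\Lambda(2b_i+P_I\eps_i^{-1-\kappa}).
\end{equation}
For $i\le i^*$ we have $P\eps_i^{-1-\kappa}\le T\bar\eps$. Hence
\begin{equation}\label{eq:coarse}
\E\,r_i\le3\Lambda T\eps_s\qquad\text{for }i\le\min\{s,i^*\}.
\end{equation}
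The observed difference in an alarm test is $r_j(I)-r_i(I)$, plus a drift term of size at most $P_I$, plus a sum of $2n_i$ noise variables. Since $b_i\ge\sqrt{n_i}$, the noise exceeds $Kb_i/8$ in absolute value with probability at most $T^{-2}$, independently of the activations.

\medskip\noindent{\bf Stages $s\le i^*$.} By \eqref{eq:coarse} and $P\le T\eps_s$, the expected regret is $\lesssim T\eps_s$. An alarm with small noise implies $r_j(I)+P_I\ge Kb_i/3$. This event is independent of the activation of player $i$. The expected score is therefore at most
\[
\sum_{i<j}\Big(\frac{3(\E\,r_j+P)}K+1\Big)\le2H^2T\eps_s.
\]
So the stage stops early with probability at most $1/4$. Together, these stages have expected regret $\lesssim\sum_{a\ge0}4^{-a}2^aT\eps_{i^*}\lesssim T\bar\eps$.

\medskip\noindent{\bf Stages $s>i^*$.} Players $j\le i^*$ are covered by \eqref{eq:coarse}. Fix $j>i^*$. For $i\le i^*$, call an $i$-block \emph{heavy} if $r_j(I)>Kb_i$. No $1$-block is heavy. Let $N_i$ count the heavy $i$-blocks that begin before the stage stops.

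Assign each frame to the shortest heavy block containing it, if there is one. The frames assigned to a heavy $i$-block lie in $(i-1)$-blocks that are not heavy, so they contribute at most $2Kb_i$. The unassigned frames contribute at most $KT\eps_{i^*}$ in total. Thus $r_j$, truncated at the stopping time, is at most
\begin{equation}\label{eq:heavy}
KT\eps_{i^*}+2K\sum_{i\le i^*}b_iN_i.
\end{equation}

Call an $i$-block \emph{calm} if $P_I\eps_i^{-1-\kappa}\le b_i$. The blocks that are not calm contribute at most $P\eps_i^{-1-\kappa}\le T\bar\eps$ to $b_iN_i$. On a calm block, \eqref{eq:block} shows that, with probability at least $3p_i/4$, player $i$ is active and has $r_i(I)\le12\Lambda b_i$. This event is independent of the history before $I$ and of player $j$. If the block is also heavy and the noise is small, the observed difference exceeds
\[
(K-12\Lambda-1-K/8)b_i>Kb_i/2.
\]
Writing ``begun'' for ``begins before the stage stops'', we get
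\[
\Pr(I\text{ begun, alarm of }(i,j)\text{ on }I)\ge\tfrac34p_i\Pr(I\text{ begun and heavy})-p_iT^{-2}.
\]
Multiply by $b_i/p_i$ and sum over the calm blocks. The begun blocks other than the last contribute a score of at most $\Theta_s$. The last contributes at most $b_i/p_i\le2\eps_s^{-1-\alpha}\le2T\eps_s$. Hence $\E[b_iN_i]\lesssim T\bar\eps$.

By \eqref{eq:heavy}, the expected regret of the stage is $\lesssim T\bar\eps$. There are at most $H$ such stages, which completes the proof. \hfill$\square$

\subsection{Proving Theorem \ref{thm:imposs}}

Let $x(1)$ denote the first coordinate of $x$, and put $\Delta=6V/T$. Polynomials belong to the Mat\'ern RKHS on the cube. Choose $c_0>0$ so that $f(x)=c_0x(1)^2$ has norm at most $1$, and let $g(x)=\Delta(2x(1)-1)$. Let $\zeta_t$ be independent uniform signs. Consider two environments, both with noiseless reward $f$:
\begin{itemize}
\item the stationary constraint $g$, observed with noise $\Delta\zeta_t$;
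\item the constraints $g_t=g+\Delta\zeta_t$, observed without noise.
\end{itemize}
Both are admissible when $V\le cT$, and the second satisfies \eqref{eq:S} with $P=CV$. They produce identical observations, so the actions have the same law.

For $z\in[0,1]$ we have $z^2\le\frac14+\frac34(2z-1)^+$. The violation guarantee in the first environment therefore gives
\[
\E\sum_tf(x_t)\le c_0\Big(\frac T4+\frac{3V}{4\Delta}\Big)=\frac{3c_0T}8.
\]
In the second environment, the best feasible reward is $c_0$ when $\zeta_t=-1$ and $0$ when $\zeta_t=1$. The expected regret, averaged over the signs, is thus at least $c_0T/8$. Some fixed sign sequence attains this bound. \hfill$\square$

\end{document}
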